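# How Long Must the Restart Period Be? The Sharp Stability Threshold of PER-ETD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emphatic temporal difference (ETD) learning is stable for every behavior policy and all linear features. PER-ETD (Guan, Xu and Liang, 2022) reduces its variance by restarting the follow-on trace periodically. The existing conditions on the period depend on the behavior distribution or the features, and they are unbounded even over problems of a fixed size. We determine the shortest period that keeps PER-ETD($\lambda$) stable on all $N$-state problems. It is zero when $\gamma^2\rho_{max}\le1$. Under any weaker bound on the mismatch, or none at all, it is $N/(1-\gamma^2)-\Theta(N^{1/3})$ for every $\lambda<1$. The lower bound applies to every nonnegative reweighting of TD(0) by a window of importance ratios. We also find the exact worst-case relative bias of the restarted trace, and show that a period linear in the rank of the target chain suffices for any number of states.

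## 1 Introduction

Temporal difference (TD) learning with linear features can diverge when the data come from a policy other than the one being evaluated (Baird, 1995; Tsitsiklis and Van Roy, 1997). ETD (Sutton et al., 2016; Yu, 2015) repairs this by weighting each update with a follow-on trace. Its stability requires no tuning to the behavior policy or the features. However, the trace remembers the entire past and can have infinite variance.

PER-ETD (Guan et al., 2022) restarts the trace after $b$ steps, and truncated ETD (Zhang and Whiteson, 2022) keeps its last $b$ steps. Both analyses take $b$ so large that the mean update is a small perturbation of that of ETD. The required $b$ then depends on quantities, such as the smallest visitation probability, that are unknown and can be arbitrarily small. This leads to the following question.

*Does some finite period retain the stability of ETD for all behavior policies and features at once, and if so, what is the shortest one?*

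We show that such a period exists, and we find it up to the constant in its second-order term.

### 1.1 Main Contributions

(a) The shortest such period jumps from $0$ to $N/(1-\gamma^2)-\Theta(N^{1/3})$ at $\gamma^2\rho_{max}=1$ (Theorem 1). This is the threshold at which the convergence rate of Guan et al. (2022) starts to deteriorate. Beyond it, the leading term depends on neither the mismatch nor $\lambda<1$.

(b) We give explicit periods in which $N$ is replaced by the number of states that one target trajectory can visit, or by the rank of the target chain. The worst-case relative bias of the restarted trace is exactly a binomial tail (Theorems 2 and 3).

(c) We construct one MDP, with one feature, on which all shorter periods diverge. Every other nonnegative emphasis computed from equally few importance ratios also fails on it (Theorem 4).

### 1.2 Related Works

**Emphatic methods:** Sutton et al. (2016) proved stability through the column sums of the key matrix. Hallak et al. (2016) obtained contraction for untruncated traces whose decay rate exceeds $\gamma^2$. Proposition 1 adapts these arguments to a finite period. Theorem 1(a) is the standard weighted-norm argument, and we do not claim it as new. PER-ETD(1) has the mean update of multi-step TD, which Lim and Lee (2025) study for large, instance-dependent horizons.

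**Markov chain inequalities:** Proposition 2 is a discrete-time relative of the steepest increase property of phase-type densities (O'Cinneide, 1999; Yao, 2002). He et al. (2019) used that property for comparisons with Erlang laws, in the spirit of our Lemma 1. Summing over a marked time, and using pure-birth chains as extremal examples, both appear in Norris et al. (2014). Theorem 3(b) uses the classical Bernstein–Walsh argument.

**Comparison to existing periods:** Besides $b\asymp\log T$, Guan et al. (2022) require $b$ to be of order at least $\log(1/\mu_0)$, where $\mu_0$ is the monotonicity constant of the ETD operator. The condition of Zhang and Whiteson (2022) forces $\gamma^{b+1}<\min_s d_\mu(s)$, and our criterion contains it (Section 4.1). Neither condition is uniform over instances.

## 2 Background and Preliminaries

### 2.1 Markov Decision Process

An *instance* is a finite MDP with $N$ states and discount factor $\gamma\in(0,1)$, together with a target policy $\pi$ and a behavior policy $\mu$. We write $P$ for the transition matrix under $\pi$, $r_\pi$ for the mean reward, and $V_\pi=(I-\gamma P)^{-1}r_\pi$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and full column rank.

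**Assumption 1.** If $\pi(a|s)>0$, then $\mu(a|s)>0$. The behavior chain is irreducible and aperiodic.

All instances satisfy this assumption. Let $d_\mu$ be the stationary law of the behavior chain, let $\rho(s,a)=\pi(a|s)/\mu(a|s)$, and let $\rho_{max}$ be the largest ratio.

### 2.2 PER-ETD($\lambda$)

The trajectory is cut into blocks of $b+1$ transitions, and superscripts denote positions in block $t$. Starting from $F^0=1$ and $e^0=\phi^0$, the algorithm computes, for $\tau=1,\dots,b$,
$$F^\tau=1+\gamma\rho^{\tau-1}F^{\tau-1},\qquad e^\tau=\gamma\lambda\rho^{\tau-1}e^{\tau-1}+\big(\lambda+(1-\lambda)F^\tau\big)\phi^\tau .$$
It then updates
$$\theta_{t+1}=\theta_t+\eta_t\rho^b\big(r^b+\gamma\theta_t^\top\phi^{b+1}-\theta_t^\top\phi^b\big)e^b .$$
The case $b=0$ is off-policy TD(0). We omit the projection used by Guan et al. (2022), which bounds the iterates whether or not the update is stable.

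### 2.3 Notations

Measures are row vectors, inequalities between arrays are entrywise, and $\|v\|_d^2=\sum_sd(s)v(s)^2$. Put $w_0=1$ and $w_k=(1-\lambda)\gamma^k$ for $k\ge1$, and define
$$d_k=d_\mu P^k,\qquad f_b=\sum_{k=0}^b\gamma^kd_k,\qquad f=\sum_{k\ge0}\gamma^kd_k,\qquad m_b=\sum_{k=0}^bw_kd_k .$$
Let $q$ be the rank of $P$. Let $\ell\le N$ be the largest number of distinct states on a path of positive probability under $P$. A state is *fast* if $P(s,s)\le1/2$, and $J$ is the number of fast states.

## 3 Safe and Universal Periods

Unrolling the traces gives
$$e^b=\sum_{k+i\le b}w_k(\gamma\lambda)^i\,\rho^{b-i-k}\cdots\rho^{b-1}\phi^{b-i}.$$
The stationary mean update direction is therefore $-\Phi^\top K_b(\Phi\theta-V_\pi)$, with key matrix
$$K_b=\sum_{k=0}^bw_k\,\mathrm{diag}(d_k)\sum_{i=0}^{b-k}(\gamma\lambda P)^i(I-\gamma P).\tag{1}$$

**Definition 1.** Fix $\gamma$ and $\lambda$. A period $b$ is *safe* for an instance if $v^\top K_bv>0$ for all $v\ne0$. It is *$(N,\bar\rho)$-universal* if it is safe for every $N$-state instance with $\rho_{max}\le\bar\rho$. We allow $\bar\rho=\infty$.

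We recall a standard result (Bertsekas and Tsitsiklis, 1996, Proposition 4.8). Consider $\theta_{t+1}=\theta_t-\eta_t(A(Y_t)\theta_t-c(Y_t))$, where $Y_t$ is a finite, irreducible and aperiodic chain. Suppose the stationary mean of $A(Y_t)$ is positive definite, and $\eta_t>0$ is nonincreasing with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\theta_t$ converges almost surely to the zero of the mean update.

The blocks form such a chain. Hence a safe period gives convergence, for all features and rewards, to the solution $\theta_b^*$ of $\Phi^\top K_b(\Phi\theta-V_\pi)=0$. If $b$ is not safe, then for some single feature the mean dynamics has no attracting point.

## 4 Stability Analysis of PER-ETD

### 4.1 Energy Identity and Growth Bound

Let $G\ge1$ be an integer random variable with $\mathbb P(G>i)=\lambda^i$, and put $G_k=\min\{G,b+1-k\}$. Define a measure on triples, with first marginal $m_b$, by
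$$Q(s,i,s')=\sum_{k=0}^bw_k\,d_k(s)\,\mathbb P(G_k=i)\,P^i(s,s').$$
With $\kappa=\frac{1-\lambda}{1-\gamma\lambda}$ and $W_n=\gamma^n\big(\kappa+(1-\kappa)(\gamma\lambda)^n\big)$, define the *balance vector*
$$R=\sum_{n=0}^bW_n(d_n-\gamma^2d_{n+1})=d_0+\kappa(1-\gamma)\sum_{n=1}^b\gamma^n\big(1-(\gamma\lambda)^n\big)d_n-\gamma^2W_b\,d_{b+1}.\tag{2}$$

**Proposition 1 (Energy identity).** For every $v$,
$$2v^\top K_bv=\int\big(v(s)-\gamma^iv(s')\big)^2dQ+\sum_sR(s)v(s)^2 .$$
If $R\ge0$, then $b$ is safe.

By (2), $R\ge d_0-\gamma^{b+2}d_{b+1}$. Thus $\gamma^{b+2}\le d_{min}:=\min_s d_\mu(s)$ already suffices. For $\lambda=0$, Zhang and Whiteson (2022) require
$$\gamma^{b+1}<\frac{\lambda_{min}\,d_{min}}{d_{max}^2\,\|I-\gamma P\|_2\,\|f/d_\mu\|_1},$$
where $d_{max}=\max_s d_\mu(s)$ and $\lambda_{min}$ is the least eigenvalue of the symmetric part of $\mathrm{diag}(f)(I-\gamma P)$. The right side is at most $d_{min}$, because $\lambda_{min}\le\|I-\gamma P\|_2\min f$, $\|f/d_\mu\|_1\ge N^2\min f$ and $d_{max}\ge1/N$.

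To remove $d_\mu$ altogether, we show that a transition probability cannot grow quickly for long, however small it is.

**Proposition 2 (Growth bound).** For every $t\ge0$,
$$(t+1)P^t\le\sum_{k=0}^t\mathrm{tr}(P^{t-k})\,P^k\qquad\text{and}\qquad(t+1)P^t\le\ell\sum_{k=0}^tP^k .$$

### 4.2 The Shortest Universal Period

The second-order term comes from two opposing effects of fast states. In the next two propositions, $\lambda<1$ and the positive constants $c_1,C_1,b_1$ depend only on $\gamma$ and $\lambda$.

**Proposition 3 (Instability needs a deficit).** If $b$ is not safe, then some state satisfies $-R(s)\ge c_1(J+1)^{-2}m_b(s)$.

**Proposition 4 (Deficit bound).** Suppose $b\ge b_1$ and $N\le(1-\gamma^2)b+\Delta$, where $\log b\le\Delta\le b^{1/3}$. If $R(s)<0$, then
$$-R(s)\le C_1\frac{\Delta}{b}\,m_b(s)\qquad\text{and}\qquad J+1\le C_1\Delta .$$

**Theorem 1.** Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $\bar\rho\in[1,\infty]$.

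(a) If $\gamma^2\bar\rho\le1$, then every $b\ge0$ is $(N,\bar\rho)$-universal for all $N$.

(b) Suppose $\gamma^2\bar\rho>1$. There are $c,C>0$, depending only on $\gamma$ and $\lambda$, such that for all $N\ge N_0(\gamma,\lambda,\bar\rho)$:

- every $b\ge\frac{N}{1-\gamma^2}-cN^{1/3}$ is $(N,\bar\rho)$-universal;
- no $b\le\frac{N}{1-\gamma^2}-CN^{1/3}$ is $(N,\bar\rho)$-universal.

Part (a) covers the regime in which Guan et al. (2022) prove the rate $\tilde{\mathcal O}(1/T)$. There, stability needs no emphasis at all. Arbitrarily close to that regime, a period of order $\log T$ can be unstable until $T$ is exponential in $N$. Their additional condition involving $\mu_0$ is therefore essential.

**Impact of the eligibility trace:** The restriction $\lambda<1$ is necessary. For $\lambda=1$, (1) becomes $\mathrm{diag}(d_\mu)(I-(\gamma P)^{b+1})$. Take two states. Let $\pi$ always move to state 2, and let $\mu$ do so with probability $p$ and otherwise move to state 1. For $v=(1,2\gamma^{-b-1})$, we have $v^\top K_bv\to-1$ as $p\to0$. So no period is even $(2,\infty)$-universal.

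### 4.3 Explicit Periods and Bias Bounds

**Theorem 2.** Let $\lambda=0$ and $\beta\in[\gamma^2,\gamma)$. If
$$b+2\ge\frac{\ell-1}{1-\beta}+\frac{\gamma}{\gamma-\beta},$$
then $\beta f_bP\le f_b$. In particular, every $b\ge\frac{\ell+\gamma}{1-\gamma^2}-2$ is safe. Moreover, every $b\ge\frac{\ell+1}{1-\gamma}$ gives
$$\|\Phi\theta_b^*-V_\pi\|_{f_b}^2\le\frac{1+\gamma}{1-\gamma}\min_\theta\|\Phi\theta-V_\pi\|_{f_b}^2 .$$

The last constant is less than twice the constant $1/(1-\gamma)$ for untruncated ETD (Hallak et al., 2016). The parameter $\ell$ can be much smaller than $N$. If the target chain descends a tree, with arbitrary self-loops, then $\ell$ is at most the number of levels.

We next bound the relative bias $\delta_b=\max_s\big(1-f_b(s)/f(s)\big)$. Let $\theta^*$ be the fixed point of ETD(0).

**Theorem 3.**

(a) $\delta_b\le\mathbb P(\mathrm{Bin}(b+1,1-\gamma)<\ell)$. For all $N$ and $b$, the supremum of $\delta_b$ over $N$-state instances equals $\mathbb P(\mathrm{Bin}(b+1,1-\gamma)<N)$.

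(b) $\delta_b\le3^q\big(\frac{1+\gamma}2\big)^{b+1}$.

(c) If $\delta_b\le(1-\lambda)(1-\gamma)$, then $b$ is safe. If $\lambda=0$ and $\delta_b\le(1-\gamma)/8$, then
$$\|\Phi\theta_b^*-\Phi\theta^*\|_f\le\frac{8\delta_b}{1-\gamma}\|\Phi\theta^*-V_\pi\|_f .$$

Thus, for any number of states, any behavior policy and any $\lambda<1$, every
$$b\ge\frac2{1-\gamma}\Big(q\log3+\log\frac1{(1-\lambda)(1-\gamma)}\Big)$$
is safe. By Theorem 1 with $N=q$, this is optimal up to an absolute constant as $q\to\infty$.

**Stability comes before small bias:** Let $b\sim\alpha N$ with $\frac1{1-\gamma^2}<\alpha<\frac1{1-\gamma}$. For large $N$, PER-ETD is then stable on every instance. Yet by Theorem 3(a), a state may receive an exponentially small fraction of its ETD weight. The stability threshold thus lies outside the range in which the restarted weights approximate those of ETD.

## 5 A Hard Instance

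Fix $\lambda<1$ and a finite $\bar\rho>\gamma^{-2}$. Put $L=\lceil N^{1/3}\rceil$ and $N'=N-L-1$. The states are $1,\dots,N$, and there are two actions. The action *reset* leads to state 1. Under the action *go*:

- a state $s\le N'$ moves to $s+1$ with probability $1/N$ and otherwise stays;
- a state $N'<s<N$ moves to $s+1$;
- state $N$ stays.

The target policy always plays *go*. The behavior policy plays it with probability $1/\bar\rho$, so Assumption 1 holds and $\rho_{max}=\bar\rho$. Set
$$g=\gamma^{-2}\Big(1+\frac{20}{(1-\lambda)^2L^2}\Big)^2,\qquad\psi_j=\sin\frac{\pi j}{L+1}\quad(1\le j\le L),$$
and $\psi_j=0$ for all other integers $j$. The single feature is $\phi(N'+j)=g^{j/2}\psi_j$. The reward is $(I-\gamma P)\phi$, so $V_\pi=\phi$ and the correct parameter is $1$.

The first $N'$ states make the probability of arrival grow for as long as possible. The next $L$ states turn that growth into instability.

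**Theorem 4.** There is $C=C(\gamma,\lambda)$ such that the following holds for all large $N$ and every $b\le\frac N{1-\gamma^2}-CN^{1/3}$. Start from $\theta=0$ and use $\eta_t=\eta/(t+t_0)$, with $\eta>0$ and $t_0$ sufficiently large.

(a) We have $\phi^\top K_b\phi<0$, and PER-ETD($\lambda$) satisfies $|\theta_t|\to\infty$ almost surely.

(b) For any function $\Omega\ge0$, the iteration
$$\theta_{t+1}=\theta_t+\eta_t\,\Omega(\rho_{t-b},\dots,\rho_{t-1})\,\rho_t\big(r_t+\gamma\theta_t\phi(s_{t+1})-\theta_t\phi(s_t)\big)\phi(s_t),\qquad t\ge b,$$
either almost surely never moves or almost surely diverges.

Part (b) covers truncated traces with any decay rate and any clipping. The states that carry the feature are visited exponentially rarely, so the divergence is slow. Such rare states are unavoidable in any counterexample, since $\gamma^{b+2}\le d_{min}$ implies safety.

## 6 Conclusion

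For every $\lambda<1$, a finite restart period preserves the stability of ETD over all behavior policies and features. The shortest such period is $N/(1-\gamma^2)-\Theta(N^{1/3})$, and no nonnegative window of importance ratios improves on this order. These results concern stability and bias; the variance can still be exponential in the period. The constant in the $N^{1/3}$ term and the sharp constant for the rank remain open.

# Supplementary Materials

## A Supporting Results

Whenever a state $s$ is fixed, we write $a_k=d_k(s)$ and $S_t=\sum_{k\le t}a_k>0$.

### A.1 Proof of Proposition 1

For any matrix $B$, telescoping gives $\sum_{i=0}^{b-k}(\lambda B)^i(I-B)=I-\mathbb E[B^{G_k}]$. Taking $B=\gamma P$ in (1) yields
$$K_b=\sum_{k=0}^bw_k\,\mathrm{diag}(d_k)\big(I-\mathbb E[(\gamma P)^{G_k}]\big).\tag{3}$$
By induction, $W_n=\sum_{k\le n}w_k(\gamma^2\lambda)^{n-k}$. Taking $B=\gamma^2P$ therefore yields, for every function $u$,
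$$\int\big(u(s)-\gamma^{2i}u(s')\big)dQ=\sum_sR(s)u(s).\tag{4}$$
The second form in (2) follows from $W_n-\gamma^2W_{n-1}=\kappa(1-\gamma)\gamma^n(1-(\gamma\lambda)^n)$.

Put $x=v(s)$ and $y=\gamma^iv(s')$. By (3), $v^\top K_bv=\int x(x-y)\,dQ$. The identity now follows from $2x(x-y)=(x-y)^2+x^2-y^2$ and (4) with $u=v^2$.

If $v\ne0$ and $s$ maximizes $|v|$, then $|y|\le\gamma|x|$ on all triples starting at $s$. These have mass $m_b(s)>0$, so $\int(x-y)^2dQ>0$. ∎

### A.2 Proof of Proposition 2

Give each path the product of its transition probabilities as its weight. Then $(t+1)P^t(x,y)$ is the total weight of paths $x=z_0,\dots,z_t=y$ with one marked time $j$.

Let $i\le j$ be the first visit to $z=z_j$, and cut out the closed walk $z_i,\dots,z_j$. This leaves a path $\omega$ from $x$ to $y$ of length $k=t-(j-i)$ that visits $z$, and a closed walk of length $t-k$ rooted at $z$. Their weights multiply to the original weight. The map is injective, since reinserting the closed walk at the first visit of $\omega$ to $z$ recovers both the path and the mark. Hence
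$$(t+1)P^t(x,y)\le\sum_{k=0}^t\ \sum_{\omega:\,x\to y,\ |\omega|=k}\mathrm{weight}(\omega)\sum_{z\in\omega}P^{t-k}(z,z).$$
The last sum runs over the distinct states of $\omega$. It is at most $\mathrm{tr}(P^{t-k})$, and at most $\ell$ when $\omega$ has positive weight. ∎

### A.3 A Comparison Lemma

**Lemma 1.** Let $n\ge\ell-1$. Let $g_k=\mathcal O(\gamma^k)$ be nonincreasing on $k\le n$ and nondecreasing on $k\ge n$. If $\sum_kg_k\binom k{\ell-1}\ge0$, then $\sum_kg_ka_k\ge0$.

*Proof.* Proposition 2 gives $S_{t-1}\ge(1-\frac\ell{t+1})S_t$. The sums $S_t^*=\sum_{k\le t}\binom k{\ell-1}=\binom{t+1}\ell$ satisfy this with equality, so $S_t^*/S_t$ is nondecreasing. Put $\alpha=S_n/S_n^*$. Then $S_k\ge\alpha S_k^*$ for $k<n$, and $S_k\le\alpha S_k^*$ for $k\ge n$. Summation by parts gives
$$\sum_kg_ka_k=\sum_k(g_k-g_{k+1})S_k\ge\alpha\sum_k(g_k-g_{k+1})S_k^*=\alpha\sum_kg_k\binom k{\ell-1}.\qquad∎$$

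## B Proofs for the Shortest Universal Period

### B.1 Proof of Proposition 3

Take $v\ne0$ with $v^\top K_bv\le0$. Use $x$ and $y$ as in A.1, and normalize $\int x^2dQ=1$. Let $\epsilon=\max_s(-R(s)/m_b(s))$. Proposition 1 and (4) give
$$0<\int(x-y)^2dQ\le\int y^2dQ-1\le\epsilon .\tag{5}$$
We may assume $\epsilon\le1$, since we will take $c_1\le1$.

Call a triple *good* if $s$ is fast and $|v(s')|>|v(s)|$. We first bound the $x^2Q$-mass of the other triples.

Let $E=\{|v(s')|\le|v(s)|\}$. On $E$ we have $(x-y)^2\ge(1-\gamma)^2x^2$, so $\int_Ex^2dQ\le\epsilon/(1-\gamma)^2$. If $s$ is not fast, then $(s,1,s)\in E$ and $Q(s,1,s)\ge\frac{1-\lambda}2m_b(s)$. Hence the triples whose first state is not fast have mass at most $\frac2{1-\lambda}\int_Ex^2dQ$. Altogether, the triples that are not good have mass at most $C_0\epsilon$, where $C_0=\frac3{(1-\lambda)(1-\gamma)^2}$.

Let $\Lambda(s)\in[0,J]$ count the fast states $z$ with $|v(z)|<|v(s)|$. On good triples, $\Lambda(s')\ge\Lambda(s)+1$. Therefore
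$$\int x^2\big(\Lambda(s')-\Lambda(s)\big)dQ\ge1-C_0\epsilon(J+1).$$
On the other hand, (4) with $u=\Lambda v^2$ shows that this integral equals
$$\int(x^2-y^2)\Lambda(s')\,dQ-\sum_sR(s)\Lambda(s)v(s)^2\le3J\sqrt\epsilon+J\epsilon ,$$
where we used Cauchy–Schwarz and (5). Thus $1\le(C_0+4)(J+1)\sqrt\epsilon$, and we can take $c_1=(C_0+4)^{-2}$. ∎

### B.2 Proof of Proposition 4

Implied constants depend only on $\gamma$ and $\lambda$, and $b$ is large. Put
$$M=\Big\lceil\frac{\log b}{\log(1/\gamma)}\Big\rceil,\qquad\tau=\frac{\Delta+M}{\gamma^2(b-M)} .$$
Then $\gamma^M\le1/b\le\tau\le1/2$ and $\tau=\mathcal O(\Delta/b)$.

**Step 1: growth of the partial sums.** We have $\mathrm{tr}P\le N-J/2$, and $\mathrm{tr}P^j\le N$ for all $j$. Proposition 2 thus gives $(t+1)a_t\le NS_t-\frac J2a_{t-1}$ for $t\ge1$. For $b-M<t\le b+1$, we have $\frac N{t+1}\le1-\gamma^2+\gamma^2\tau$, and hence
$$S_{t-1}\ge\gamma^2(1-\tau)S_t+\frac{J\,a_{t-1}}{2(t+1)} .\tag{6}$$
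For $0\le j\le M$, define
$$z_j=\frac{S_{b-j}}{\gamma^{2j+2}S_{b+1}},\qquad\xi_j=z_j-1+(j+1)\tau .$$
By (6), $z_j\ge(1-\tau)^{j+1}$, so $\xi_j\ge0$.

**Step 2: a lower bound on $R(s)$.** For $0\le n\le b$, the coefficient of $d_n$ in the second form of (2) is at least
$$\kappa(1-\gamma)(1-1/b)\,\gamma^{\max\{n,b-M\}}.$$
This is clear for $n=0$. For $1\le n\le M$, use $\gamma^M(1-\gamma)\ge\gamma^{b-M}$. For $n>M$, use $(\gamma\lambda)^n\le1/b$. Also $W_b\le\kappa\gamma^b(1+1/b)$. Summing by parts, we obtain
$$\frac{R(s)}{\kappa\gamma^b}\ge\Big(1-\frac1b\Big)Y-\frac2bS_{b+1},\qquad Y=(1-\gamma)S_b+(1-\gamma)^2\sum_{j=1}^M\gamma^{-j}S_{b-j}-\gamma^2a_{b+1}.$$

Let $p_0=1-\gamma+\gamma^2$ and $p_j=(1-\gamma)^2\gamma^j$ for $j\ge1$. Since $a_{b+1}=S_{b+1}-S_b$,
$$Y=\gamma^2S_{b+1}\Big(\sum_{j=0}^Mp_jz_j-1\Big).$$
Here $\sum_{j\ge0}p_j=1$, $\sum_{j\ge0}(j+1)p_j=1+\gamma$ and $\sum_{j>M}p_j\le\tau$. Therefore
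$$\frac{R(s)}{\kappa\gamma^bS_{b+1}}\ge\frac{\gamma^2}2\sum_{j=0}^Mp_j\xi_j-5\tau .\tag{7}$$

**Step 3: the two conclusions.** We have $m_b(s)\ge(1-\lambda)\gamma^bS_b\ge\frac12(1-\lambda)\gamma^{b+2}S_{b+1}$. So (7) gives $-R(s)\le\mathcal O(\tau)\,m_b(s)$, which is the first claim.

Since $R(s)<0$, (7) also gives $\xi_0,\xi_1=\mathcal O(\tau)$. Hence
$$a_b/S_{b+1}=\gamma^2z_0-\gamma^4z_1\ge\tfrac12\gamma^2(1-\gamma^2).$$
Now (6) at $t=b+1$ gives $\xi_0\ge\frac{J(1-\gamma^2)}{4(b+2)}$. Thus $J+1=\mathcal O(b\tau)=\mathcal O(\Delta)$. ∎

### B.3 Proof of Theorem 1

(a) Let $P_\mu$ be the behavior transition matrix. Since $P\le\bar\rho P_\mu$, we have $d_1\le\bar\rho d_0$, and so $d_{n+1}\le\bar\rho d_n$ for all $n$. The first form of (2) gives $R\ge0$.

(b) Choose $c\in(0,1]$ with $c^3<c_1/C_1^3$, and let $b\ge\frac N{1-\gamma^2}-cN^{1/3}$. For large $N$ we have $b\ge N$, so the hypotheses of Proposition 4 hold with $\Delta=cb^{1/3}$. If $b$ were not safe for some instance, Propositions 3 and 4 would give
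$$c_1(C_1\Delta)^{-2}\le C_1\Delta/b .$$
This says $c^3\ge c_1/C_1^3$, a contradiction.

The second assertion is Theorem 4(a). When $\bar\rho=\infty$, apply that theorem with any finite bound above $\gamma^{-2}$. ∎

## C Proofs for the Explicit Periods

### C.1 Proof of Theorem 2

Put $n=b+1$ and $h=1-\beta/\gamma$. The hypothesis implies $n\ge\ell-1$. For each state,
$$(f_b-\beta f_bP)(s)\ge h\sum_{k\le n}\gamma^ka_k-\gamma^na_n .$$
The coefficients on the right satisfy the monotonicity conditions of Lemma 1. So, with $u_k=\gamma^k\binom k{\ell-1}$, it suffices to prove that $h^*:=u_n/\sum_{k\le n}u_k$ is at most $h$.

Let $Z$ have law proportional to $u_k$ on $\{0,\dots,n\}$. Summing the relation $(k+1-\ell)u_k=\gamma ku_{k-1}$ over $k\le n$ gives
$$(1-\gamma)\,\mathbb E[Z+1]+\gamma(n+1)h^*=\ell .$$
The ratio $u_{k-1}/u_k$ is nondecreasing on $k\ge\ell-1$, and hence so is $\sum_{j\le k}u_j/u_k$. Thus $\mathbb P(Z\le k)\le\mathbb P(Z=k)/h^*$ for $k\le n$. Summing over $k$ gives $\mathbb E[n+1-Z]\le1/h^*$. Substituting and rearranging,
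$$n+1\le\frac{\ell-1}{1-\gamma+\gamma h^*}+\frac1{h^*}.$$
The right side is strictly decreasing in $h^*$, and by hypothesis $n+1$ is at least its value at $h$. Hence $h^*\le h$.

For $\lambda=0$ we have $R=f_b-\gamma^2f_bP$, so the choice $\beta=\gamma^2$ gives safety.

If $b\ge\frac{\ell+1}{1-\gamma}$, the hypothesis holds with $\beta=\gamma(1+\gamma)/2$. Jensen's inequality then gives $\|\gamma Pv\|_{f_b}^2\le\frac{2\gamma}{1+\gamma}\|v\|_{f_b}^2$. Let $\Pi$ be the $f_b$-orthogonal projection onto the range of $\Phi$, and let $v=\Phi\theta_b^*-V_\pi$. The fixed-point equation reads $\Pi v=\gamma\Pi Pv$. By Pythagoras,
$$\|v\|_{f_b}^2\le\frac{2\gamma}{1+\gamma}\|v\|_{f_b}^2+\|\Pi V_\pi-V_\pi\|_{f_b}^2 ,$$
which rearranges to the claim. ∎

### C.2 Proof of Theorem 3

(a) Let $p=\mathbb P(\mathrm{Bin}(b+1,1-\gamma)\ge\ell)$. The case $b+1<\ell$ is trivial. Otherwise, note that $u_k=\gamma^k\binom k{\ell-1}$ is proportional to the probability that the $\ell$-th success occurs at trial $k+1$. Hence $\sum_{k\le b}u_k=p\sum_ku_k$. Lemma 1, with $g_k=\gamma^k(\mathbf 1\{k\le b\}-p)$ and $n=b+1$, gives $f_b\ge pf$.

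For sharpness, let the target chain move from $s<N$ to $s+1$ with probability $\epsilon$ and otherwise stay, with state $N$ absorbing. Let the behavior policy follow it with probability $\epsilon'$ and otherwise reset to state 1. As $\epsilon'\to0$,
$$d_k(N)\to\mathbb P(\mathrm{Bin}(k,\epsilon)\ge N-1).$$
After division by $\epsilon^{N-1}$, this limit is at most $\binom k{N-1}$ and tends to it as $\epsilon\to0$. By dominated convergence, $f_b(N)/f(N)$ approaches the value of $p$ for $\ell=N$.

(b) Fix $s$, and let $H(z)=\sum_k\gamma^ka_kz^k/f(s)$. This is a probability generating function, convergent for $|z|<1/\gamma$. Write $P=UV$ with inner dimension $q$. The identity
$$(I-\gamma zP)^{-1}=I+\gamma z\,U(I-\gamma zVU)^{-1}V$$
shows that $H(z)\prod_{i=1}^q(1-\alpha_iz)$ is a polynomial of degree at most $q$. Here the $\alpha_i$ are the eigenvalues of $\gamma VU$, so $|\alpha_i|\le\gamma$.

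The rational function $H(z)\prod_i\frac{1-\alpha_iz}{z-\bar\alpha_i}$ is thus analytic on $|z|\ge1$, including at infinity. Its modulus is at most 1 on $|z|=1$, hence on the whole region. So for $1<x<1/\gamma$,
$$H(x)\le\prod_i\Big|\frac{x-\bar\alpha_i}{1-\alpha_ix}\Big|\le\Big(\frac{x-\gamma}{1-\gamma x}\Big)^q .$$
For the last step, the identity $|x-\bar\alpha|^2-|1-\alpha x|^2=(x^2-1)(1-|\alpha|^2)$ bounds each factor by $\frac{x-|\alpha|}{1-|\alpha|x}$, which increases with $|\alpha|$.

At $x=2/(1+\gamma)$ the bound is $(2+\gamma)^q\le3^q$. Markov's inequality, $1-f_b(s)/f(s)\le x^{-b-1}H(x)$, completes this part.

(c) Let $\delta=(1-\lambda)(1-\gamma)$. By (2), $R\ge\delta f_b-\gamma^{b+2}d_{b+1}$. If $\delta_b\le\delta$, then $f_b\ge\gamma f$ and $\gamma^{b+1}d_{b+1}\le\delta f$. Hence $R\ge0$.

Now let $\lambda=0$ and $K=\mathrm{diag}(f)(I-\gamma P)$. Since $\gamma fP\le f$, we have $\|\gamma P\|_f\le\sqrt\gamma$. Therefore, for all $u$ and $v$,
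$$v^\top Kv\ge\tfrac{1-\gamma}2\|v\|_f^2,\qquad|v^\top(K-K_b)u|\le2\delta_b\|v\|_f\|u\|_f .$$
Take $v=\Phi(\theta_b^*-\theta^*)$ and $u=\Phi\theta^*-V_\pi$. The fixed-point equations give $v^\top Ku=0$ and $v^\top K_b(v+u)=0$. Thus
$$\tfrac{1-\gamma}2\|v\|_f^2\le v^\top(K-K_b)(v+u)\le2\delta_b\|v\|_f\big(\|v\|_f+\|u\|_f\big).$$
The claim follows from $2\delta_b\le(1-\gamma)/4$. ∎

## D Proof of Theorem 4

Let $\sigma=1-\gamma^2$ and $b_0=\lfloor N/\sigma-CN^{1/3}\rfloor$. Call a vector $d\ge0$ *steep* if $d(N'+j)\ge g\,d(N'+j+1)$ for $1\le j<L$.

**Step 1: the vectors $\nu_k=P^k(1,\cdot)$ and $d_k$ are steep for $k\le b_0$.** Let $u(t)$ be the probability that the target chain started at state 1 first reaches $N'+1$ at time $t$. Then $\nu_k(N'+j)=u(k-j+1)$ for $1\le j\le L$. This hitting time is negative binomial, and $u(t)=0$ for $t<N'$. For $N'\le t\le b_0+L$,
$$\frac{u(t+1)}{u(t)}=\frac{1-1/N}{1-(N'-1)/t}\ge\gamma^{-2}\Big(1+\frac{\sigma(\sigma(C-1)-1)+o(1)}{\gamma^2N^{2/3}}\Big).$$
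Put $g_1=g(1+L^{-2})=\gamma^{-2}(1+\mathcal O(N^{-2/3}))$. For a large enough $C=C(\gamma,\lambda)$ and all large $N$, we get $u(t+1)\ge g_1u(t)$ for every integer $t\le b_0+L$. So each $\nu_k$ is steep.

Conditioning on the last reset gives $d_\mu=(1-1/\bar\rho)\sum_{i\ge0}\bar\rho^{-i}\nu_i$. Hence
$$d_k(N'+j)=(1-1/\bar\rho)\,h(k-j+1),\qquad h(t)=\sum_{i\ge0}\bar\rho^{-i}u(t+i)>0 .$$
Let $x=g_1/\bar\rho$, which tends to $1/(\gamma^2\bar\rho)<1$. For $t\le b_0$, we have $h(t)\ge u(t)\sum_{i=0}^Lx^i$. Therefore, for large $N$,
$$\frac{h(t+1)}{h(t)}=\bar\rho\Big(1-\frac{u(t)}{h(t)}\Big)\ge g_1(1-x^L)\ge g .$$
So each $d_k$ is steep.

**Step 2: steep weights are unstable.** Let $d$ be steep and not identically zero on the support of $\phi$. Let $Z\ge1$ be an integer random variable with $\mathbb EZ^2\le2/(1-\lambda)^2$. We claim that
$$\phi^\top\mathrm{diag}(d)\big(I-\mathbb E[(\gamma P)^Z]\big)\phi<0 .\tag{8}$$
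The left side equals $\sum_{j=1}^Ld(N'+j)g^jT_j$, where
$$T_j=\psi_j^2-\psi_j\,\mathbb E\big[(\gamma\sqrt g)^Z\psi_{j+Z}\big].$$

In $\ell_2(\mathbb Z)$ we have $\|\psi-\psi_{\cdot+1}\|^2=2(1-\cos\frac\pi{L+1})\|\psi\|^2\le\pi^2L^{-2}\|\psi\|^2$. By the triangle inequality,
$$\sum_j\psi_j\psi_{j+i}=\|\psi\|^2-\tfrac12\|\psi-\psi_{\cdot+i}\|^2\ge\Big(1-\frac{\pi^2i^2}{2L^2}\Big)\|\psi\|^2 .$$
Since $\gamma\sqrt g>1$, it follows for large $N$ that
$$\sum_jT_j\le\|\psi\|^2\Big[1-\gamma\sqrt g\Big(1-\frac{\pi^2}{(1-\lambda)^2L^2}\Big)\Big]<0 .$$

The sequence $\psi$ is log-concave, so $T_j/\psi_j^2$ is nondecreasing in $j$. The negative terms $T_j$ therefore come first, and every partial sum of the $T_j$ is negative. The weights $d(N'+j)g^j$ are nonnegative, nonincreasing and not all zero. Summation by parts proves (8).

**Step 3: the mean updates.** For (a), note that $\mathbb EG_k^2\le\mathbb EG^2\le2/(1-\lambda)^2$. Applying (8) to each term of (3) gives $\phi^\top K_b\phi<0$.

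For (b), the stationary mean update has coefficient $\phi^\top\mathrm{diag}(d)(I-\gamma P)\phi$, where $d(s)=\mathbb E[\Omega\,\mathbf 1\{s_t=s\}]$. The actions are i.i.d., and each is independent of the earlier trajectory. Given the last $b$ actions, the law of $s_t$ is $\nu_k$ if the last reset was followed by $k<b$ steps, and $d_b$ if there was no reset. Thus $d$ is a nonnegative combination of steep vectors, and is itself steep. If $d$ vanishes on the support of $\phi$, the iterate never moves. Otherwise (8) applies with $Z=1$.

**Step 4: almost sure divergence.** In both algorithms, a nonzero update requires a visit to the support of $\phi$ followed only by *go* actions. The transition used in the update then starts at a state above $N'$. It is deterministic, so its TD error at $\theta=1$ is zero. Hence
$$\theta_{t+1}-1=(1-\eta_tA_t)(\theta_t-1),$$
where $A_t$ is a function of a finite irreducible Markov chain and has stationary mean $A<0$.

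Take $t_0$ so large that $\eta_t|A_t|\le1/2$ always. The ergodic theorem and summation by parts give, almost surely,
$$\log|\theta_T-1|=-\sum_{t<T}\eta_tA_t+\mathcal O(1)=\big(\eta|A|+o(1)\big)\log T\to\infty .\qquad∎$$
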